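# Approximating the LP gap of the multi-period precedence constrained knapsack problem: Bicriteria guarantees for mine scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-period precedence constrained knapsack problem is the basic model of open-pit mine scheduling, and its solutions are judged by their distance to the LP bound. We give two bicriteria algorithms that approximate the smallest such distance within a factor $O(\sqrt{\log n})$. They allow $n$ items with arbitrary precedences and profits of either sign, for one resource of constant capacity and geometric discounting. The first assumes that the horizon exceeds the life of the mine, and that the discount per period and over that life are bounded. It exceeds the accumulated capacity by less than two periods of production, and not at all when the capacity is one. The second assumes a bounded horizon and life and a fixed discount factor. It exceeds each capacity by a factor of at most $1+\varepsilon$ and loses a further fraction $\varepsilon$ of the bound. Under the Small-Set Expansion Hypothesis, neither approximation factor can be made constant.

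*Keywords:* Precedence Constrained Knapsack Problem, Open-pit Mining, Approximation Algorithms

## 1 Introduction

In the Multi-period Precedence-Constrained Knapsack Problem (MPPCKP), items are assigned to periods of limited capacity. No item may come before its predecessors, and the goal is to maximize discounted profit. In open-pit mining, where the model goes back to Johnson [13], the items are blocks of rock, and waste blocks have negative profit. Moreno, Espinoza and Goycoolea [17] solve the LP relaxation with their Critical Multiplier Algorithm and round it with a TopoSort heuristic, coming within 6% of the bound on four test mines (see also [7,10]).

These methods carry no guarantee. When a heuristic stops far from the bound, one cannot tell whether the heuristic or the bound is at fault. The guarantee in [8] requires solving an integer program, and the one in [19] concerns a minimization problem with nonnegative costs. A good approximation ratio in the usual sense is not to be expected, since a single period already contains the densest $k$-subgraph problem. In this paper we study the question raised by the experiments of [17]: if a schedule close to the LP bound exists, can such a schedule be found?

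Formally, we are given an acyclic digraph $(\mathcal V,\mathcal A)$ on $n\ge2$ items, integer weights $q_v\ge0$, rational profits $p_v$, an integer capacity $c\ge1$, a horizon $T$ written in unary, and a rational discount factor $\alpha\in(0,1)$. Put $d_s=\alpha^{s-1}$ for $s\le T$, and $d_s=0$ for $s>T$.

A *schedule* gives each item a period $t_v\in\{1,\dots,T+1\}$ with $t_u\le t_v$ for all $(u,v)\in\mathcal A$. Period $T+1$ means that the item is left out. The value of the schedule is $\mathrm{val}=\sum_v p_vd_{t_v}$. The *load* of a period $s\le T$ is the weight assigned to it, and the schedule is *feasible* if no load exceeds $c$. Figure 1 gives the usual formulation, in which $x_v^s$ indicates that $t_v\le s$.

$$
\begin{aligned}
\max\ &\textstyle\sum_{v}\sum_{s=1}^T d_s\,p_v\,(x_v^s-x_v^{s-1})\\
\text{s.t. }&q\cdot(x^s-x^{s-1})\le c && s=1,\dots,T\\
&x_v^s\le x_u^s && (u,v)\in\mathcal A,\ s=1,\dots,T\\
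&0=x^0\le x^1\le\dots\le x^T\le 1,\quad x\text{ integer}
\end{aligned}
$$

Fig. 1. Integer program for MPPCKP

Let OPT be the optimum and LP the value of the linear relaxation. The *gap* of a schedule is $\mathrm{LP}-\mathrm{val}$. A *closure* is a set containing the predecessors of all its items. Let $Q$ be the least weight of a closure of maximum profit (the ultimate pit), so that $Q/c$ is the life of the mine. Our results are the following.

**Theorem 1.1** *Suppose that $\alpha\ge1/2$ and $cT>Q$, and let $R=(1-\alpha)Q/c$. In expected polynomial time one can compute a random schedule with*
$$\mathrm{LP}-\mathbb E[\mathrm{val}]\le O\big((1+R)^2\sqrt{\log n}\big)\,(\mathrm{LP}-\mathrm{OPT}),$$
*in which any $k$ consecutive periods have total load at most $kc+2(c-1)$. In particular, the schedule is feasible if $c=1$.*

**Theorem 1.2** *Let $\varepsilon\in(0,1]$ and $L=\max\{T,Q/c\}$. In expected time $2^{\mathrm{poly}(L/\varepsilon)}$ times a polynomial in the input size, one can compute a random schedule with all loads at most $(1+\varepsilon)c$ and*
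$$\mathrm{LP}-\mathbb E[\mathrm{val}]\le\varepsilon\,\mathrm{LP}+O\Big(\frac{(L/\varepsilon)^4}{(1-\alpha)\alpha^T}\sqrt{\log n}\Big)\,(\mathrm{LP}-\mathrm{OPT}).$$

The parameter $R$ is at most the logarithm of the total discount over the life of the mine, whatever the length of a period. For fifteen years at 10% it is about 1.4. The case $c=1$ is the problem of sequencing equal blocks one at a time.

To our knowledge, these are the first polylogarithmic guarantees on the gap of MPPCKP for arbitrary precedences. The contribution is theoretical, and we have not implemented the algorithms. Section 5 shows, under complexity assumptions, that some overload for general $c$, some growth with $n$ and a polynomial dependence on $R$ are all necessary.

We first use the critical multipliers to write the gap as a sum of nonnegative terms, the main one being the cost of a directed graph layout. The link between layouts and sequencing is due to Lawler [16], and ordering by critical multipliers is Sidney's decomposition [20]. Minimum linear arrangement is essentially a special case, about which we claim nothing new (see [6,9,12]).

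For the rounding we use the cut algorithms of [1], correlated sampling as in [15], and quicksort on tournaments [2]. That non-transitive comparisons can be made transitive at no cost was shown for ranking by Ailon and Mohri [3], and for weighted completion time by Ambühl and Mastrolilli [4]. Three difficulties are new here: the cost of a comparison depends on the unknown time at which it occurs, items may be left out, and items of the same period are not ordered. Section 4 combines an expander decomposition [14] with enumeration, in the spirit of [5].

## 2 Measuring the gap: Critical multipliers and flows

Write $\rho=1-\alpha$ and $\gamma_s=d_s-d_{s+1}$ for $s\le T$. Then $\sum_s\gamma_s=1$ and $\gamma_s\ge\rho d_s$. A schedule has value $\sum_s\gamma_s\,p(S_s)$, where $S_s=\{v:t_v\le s\}$. We write $[E]$ for the indicator of a statement $E$.

The parametric closure computation of [17] gives, in polynomial time, multipliers $\lambda_1>\dots>\lambda_m>0$ and closures $P_0\subset\dots\subset P_m$ with the following properties:

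- $q(P_0)=0$;
- both $P_{i-1}$ and $P_i$ maximize $p-\lambda_iq$ over all closures;
- $P_m$ maximizes $p$ and has weight $Q$.

Replacing each $S_s$ by $(S_s\cup P_0)\cap P_m$ increases no load. It also lowers no profit, because every closure $S$ has $p(S\cap P_0)\le p(P_0)$ and $p(S\cup P_m)\le p(P_m)$. We therefore put $P_0$ in period 1 and discard the items outside $P_m$. This shifts LP and OPT by the same amount $p(P_0)\ge0$, and lets us assume that $P_0=\emptyset$ and $P_m=\mathcal V$.

Call $H_i=P_i\setminus P_{i-1}$ a *shell*, and let $\mu_i=\lambda_i-\lambda_{i+1}$, with $\lambda_{m+1}=0$. For $y\ge0$ define
$$d(y)=d_{\lfloor y/c\rfloor+1},\qquad \Lambda(y)=\int_0^y d(z)\,dz=\sum_s\gamma_s\min\{y,sc\}.$$
The function $\Lambda$ is concave. By [17, Theorems 3.1 and 3.2], the single-period relaxation with capacity $\kappa$ has value $F(\kappa)=\sum_i\mu_i\min\{\kappa,q(P_i)\}$, and
$$\mathrm{LP}=\sum_s\gamma_sF(sc)=\sum_i\mu_i\Lambda(q(P_i)).\tag{1}$$

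For $\phi\in\mathbb R^{\mathcal V}$ let $\Gamma(\phi)=\mathrm{LP}-p\cdot\phi$ and $M_i(\phi)=\Lambda(q(P_i))-\sum_{v\in P_i}q_v\phi_v$.

**Lemma 2.1** *One can compute in polynomial time a vector $f\ge0$, supported on arcs with both ends in the same shell, such that for every $\phi$,*
$$\Gamma(\phi)=\sum_{(u,v)\in\mathcal A}f_{uv}(\phi_u-\phi_v)+\sum_i\mu_iM_i(\phi).\tag{2}$$

**Proof.** For $v\in H_i$ let $g_v=\lambda_iq_v-p_v$, so that $g(H_i)=0$. If no arc enters $X\subseteq H_i$ from $H_i\setminus X$, then $P_{i-1}\cup X$ is a closure, and hence $g(X)\ge0$. This is the feasibility condition for an uncapacitated flow $f$ inside $H_i$ with net outflow $g$. For these flows,
$$p\cdot\phi=\sum_i\mu_i\sum_{v\in P_i}q_v\phi_v-\sum_{(u,v)} f_{uv}(\phi_u-\phi_v).$$
Subtract this from (1). □

If $x$ is feasible for the LP relaxation, its value is $p\cdot\phi$, where $\phi_v=\sum_s\gamma_sx_v^s$ is the *expected discount* of $v$. Since $q\cdot x^s\le sc$, we have
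$$\sum_{v\in X}q_v\phi_v\le\Lambda(q(X))\qquad\text{for all }X\subseteq\mathcal V.\tag{3}$$
Thus every term of (2) is nonnegative, and we may round term by term. We use two results of Agarwal, Charikar, Makarychev and Makarychev.

**Theorem 2.2 ([1])** *The following can be done in expected polynomial time.*

*(a) Consider $N$ literals, closed under negation $a\mapsto\bar a$, and unit vectors $z_0$ and $z_a=-z_{\bar a}$. Suppose the squared distances among $\pm z_0$ and the $z_a$ satisfy the triangle inequality. Let $\ell(a,b)=\frac14(z_0+z_a)\cdot(z_0-z_b)$. Given weights $w_{ab}\ge0$, find signs $\sigma_a=-\sigma_{\bar a}\in\{\pm1\}$ with*
$$\sum w_{ab}[\sigma_a>\sigma_b]\le O(\sqrt{\log N})\sum w_{ab}\,\ell(a,b).$$

*(b) In a digraph with $N$ nodes and nonnegative arc weights, find a nonempty proper set $X$ that minimizes, within a factor $O(\sqrt{\log N})$, the weight leaving $X$ divided by $\min\{|X|,N-|X|\}$.*

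In (a), large weights enforce $\sigma_a\le\sigma_b$ for any prescribed pairs with $\ell(a,b)=0$. As is customary, we describe the algorithms as if semidefinite programs could be solved, and uniform thresholds sampled, exactly.

## 3 Computing schedules: Expected-Discount TopoSort

In this section we prove Theorem 1.1. We divide the items into classes of nearly equal expected discount, order each class separately, and then join the classes.

### 3.1 A stronger relaxation

We use the following fragment of the Lasserre hierarchy. For every set of at most six items there is a probability distribution for their periods $t_v\in\{1,\dots,T+1\}$, and these distributions agree on common items. We require:

- **(R1)** $\Pr[t_u\le t_v]=1$ for $(u,v)\in\mathcal A$.
- **(R2)** $\sum_k q_k\Pr[E,\ t_k=s]\le c\Pr[E]$ for all $s\le T$ and all events $E=\{t_u=i,\ t_v=j\}$.
- **(R3)** The matrix $(\Pr[E\cap E'])$, indexed by these events, is positive semidefinite.

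We maximize $p\cdot\phi$, where $\phi_v=\mathbb E[d_{t_v}]$. This program has polynomial size, and every feasible schedule gives a solution. Hence an optimal solution, which we now fix, has
$$\Gamma(\phi)\le \mathrm{LP}-\mathrm{OPT}.\tag{4}$$
The marginals $x_v^s=\Pr[t_v\le s]$ are feasible for the LP relaxation, so (3) holds.

### 3.2 Comparing the items of a single class

Let $C\subseteq\mathcal V$, and let $\mathcal A(C)$ be the set of arcs inside $C$. A *comparison system* consists of sets $C_k\subseteq C$, one for each $k\in C$, such that:

- **(C1)** If $(u,v)\in\mathcal A(C)$ and $v\in C_k$, then $u\in C_k$.
- **(C2)** For all $k,l\in C$, possibly equal, $l\in C_k$ or $k\in C_l$. If both hold, $k$ and $l$ are *tied*.
- **(C3)** The items tied with any given item weigh at most $4c/3$.

One may think of $C_k$ as the items that come no later than $k$, but transitivity is not required. For an arc $(u,v)$ let $D_{uv}=\{k:u\in C_k,\ v\notin C_k\}$.

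**Lemma 3.1** *If $\phi_v>\theta>0$ for all $v\in C$, one can compute in expected polynomial time a random comparison system with*
$$\mathbb E\sum_{\mathcal A(C)}f_{uv}\,q(D_{uv})\le O\Big(\frac{c(1+R)\sqrt{\log n}}{\rho\,\theta}\Big)\sum_{\mathcal A(C)}f_{uv}(\phi_u-\phi_v).$$

**Proof.** *Stopping at a random time.* Let $\tau$ be independent of the periods, with $\Pr[\tau=s]=\gamma_s$. Put $\tilde t_v=t_v$ if $t_v\le\tau$, and $\tilde t_v=\infty$ otherwise. Then $\Pr[\tilde t_v<\infty]=\phi_v$.

For a pair $a=(k,v)\in C^2$, let $\chi_a$ be $1$, $0$ or $-1$ according as $\tilde t_v$ is greater than, equal to or less than $\tilde t_k$. With $\bar a=(v,k)$ we have $\chi_{\bar a}=-\chi_a$. For an arc $(u,v)$, (R1) gives $\chi_{(k,u)}\le\chi_{(k,v)}$. We claim that
$$\sum_{k\in C} q_k\Pr[\chi_{(k,u)}<\chi_{(k,v)}]\le\frac{c(R+2)}{\rho}(\phi_u-\phi_v).\tag{5}$$
Strict inequality implies $\tilde t_u<\tilde t_v$ and $\tilde t_u\le\tilde t_k\le\tilde t_v$. The case $\tilde t_v=\infty$ contributes at most $Q(\phi_u-\phi_v)$, and $Q=cR/\rho$. By (R2), the case $\tilde t_v<\infty$ contributes at most
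$$\mathbb E\big[c(t_v-t_u+1)\,d_{t_v}[t_u<t_v]\big]\le2c\,\mathbb E[(t_v-t_u)d_{t_v}]\le\frac{2c}{\rho}\,\mathbb E[d_{t_u}-d_{t_v}].$$
This proves (5).

*Fixing the lopsided pairs.* We construct $\sigma:C^2\to\{-1,0,1\}$ with $\sigma_{\bar a}=-\sigma_a$. Choose $\zeta$ uniformly in $[\theta/16,\theta/8]$, and *mark* $a$ if $\Pr[\chi_a=1]>\zeta$.

- If neither $a$ nor $\bar a$ is marked, set $\sigma_a=0$.
- If only $a$ is marked, set $\sigma_a=1$ and $\sigma_{\bar a}=-1$.
- If both are marked, call them *free*. They will receive opposite nonzero signs.

Consider $a=(k,u)$ and $b=(k,v)$ with $(u,v)\in\mathcal A(C)$. If $a$ is marked then so is $b$, and if $\bar b$ is marked then so is $\bar a$. It follows that $\sigma_a>\sigma_b$ is possible only when $a$ and $b$ are both free. Moreover, the marks of $(a,\bar a)$ and $(b,\bar b)$ differ with probability at most
$$\frac{16}{\theta}\,\mathbb E[\chi_b-\chi_a]\le\frac{32}{\theta}\Pr[\chi_a<\chi_b].\tag{6}$$
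If the marks agree and the pairs are not free, then $\sigma_a=\sigma_b$.

*Rounding the free pairs.* A free pair has $\Pr[\chi_a\ne0]\ge\theta/8$. Add an index $0$ with $\chi_0=1$. Any three pairs involve at most six items, so their variables $\chi$ have a joint distribution. Draw independent samples $\chi^{(1)},\chi^{(2)},\dots$ from it, and let
$$\hat\chi_a=\sum_{j\ge1}\chi_a^{(j)}\prod_{i<j}[\chi_a^{(i)}=0]$$
be the first nonzero value. The numbers $Y_{ab}=\mathbb E[\hat\chi_a\hat\chi_b]$ depend only on the law of $(\chi_a,\chi_b)$, and are computed by summing geometric series.

The matrix $Y$ is positive semidefinite. To see this, apply (R3) for each value $s$ of $\tau$ and take a direct sum with coefficients $\sqrt{\gamma_s}$. This gives a vector $\langle h\rangle$ for every function $h$ of $\tau$ and two periods, with $\langle h\rangle\cdot\langle h'\rangle=\mathbb E[hh']$. As $r\to\infty$, the Gram matrix of the vectors
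$$\sum_{j=1}^r\langle[\chi_a=0]\rangle^{\otimes(j-1)}\otimes\langle\chi_a\rangle\otimes\langle1\rangle^{\otimes(r-j)}$$
converges to $Y$.

So $Y$ is the Gram matrix of unit vectors $z_0$ and $z_a=-z_{\bar a}$. They satisfy the triangle inequalities, because any three of them come from jointly distributed signs. Furthermore,
$$\ell(a,b)=\Pr[\hat\chi_a>\hat\chi_b]\le\frac8\theta\Pr[\chi_a>\chi_b].\tag{7}$$
Indeed, consider the first sample with $(\chi_a,\chi_b)\ne(0,0)$. If $\chi_a\le\chi_b$ there, then $\hat\chi_a=-1$ or $\hat\chi_b=1$. The probability that $\chi_a>\chi_b$ there is at most $\Pr[\chi_a>\chi_b]/\Pr[\chi_a\neq0]$.

Apply Theorem 2.2(a) to the free pairs. Whenever $(u,v)\in\mathcal A(C)$ and both $a=(k,u)$ and $b=(k,v)$ are free, enforce $\sigma_a\le\sigma_b$, as (7) permits, and charge $q_kf_{uv}$ for $\sigma_b>\sigma_a$. Together with (6), this gives
$$\mathbb E\sum_{k,(u,v)} q_kf_{uv}[\sigma_{(k,u)}<\sigma_{(k,v)}]\le\frac{O(\sqrt{\log n})}{\theta}\sum_{k,(u,v)} q_kf_{uv}\Pr[\chi_{(k,u)}<\chi_{(k,v)}].\tag{8}$$

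*The comparison system.* Let $C_k=\{v\in C:\sigma_{(k,v)}\le0\}$. Properties (C1) and (C2) hold by construction, and (5) and (8) give the stated bound. If $l$ is tied with $k$, then $\Pr[\chi_{(k,l)}\ne0]\le\theta/4$, so $\Pr[\tilde t_l=\tilde t_k<\infty]\ge3\phi_k/4$. By (R2), $\sum_lq_l\Pr[\tilde t_l=\tilde t_k<\infty]\le c\,\phi_k$. This proves (C3). □

### 3.3 Sorting a single class

Given a comparison system, define $\mathrm{Sort}(W)$ for $W\subseteq C$ as follows. If $q(W)<2c$, return $W$ as a single *group*. Otherwise the call is *active*: choose a pivot $k\in W$ with probability $q_k/q(W)$, and return $\mathrm{Sort}(W\cap C_k)$ followed by $\mathrm{Sort}(W\setminus C_k)$.

By (C1), the sequence of groups returned by $\mathrm{Sort}(C)$ respects the arcs. Let $y_v$ be the total weight of the groups before that of $v$. For an arc $(u,v)$, put $\Delta_{uv}=0$ if its ends share a group, and $\Delta_{uv}=c+y_v-y_u$ otherwise.

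**Lemma 3.2** *$\mathrm{Sort}(C)$ runs in expected polynomial time, and $\mathbb E[\Delta_{uv}]=O(q(D_{uv}))$ for every $(u,v)\in\mathcal A(C)$.*

**Proof.** First we show that the calls shrink. Consider an active call of weight $w=q(W)\ge2c$. For $X\subseteq W$, (C2) and (C3) give
$$\tfrac12q(X)^2\le\sum_{k\in X}q_k\,q(X\cap C_k)\le\tfrac12q(X)^2+\tfrac{2c}3q(X).$$
By the left inequality, the pivots with $q(W\cap C_k)<w/24$ weigh at most $w/12$. By the right one, those with $q(W\setminus C_k)<w/24$ weigh at most $w/12+4c/3\le3w/4$. Hence, with probability at least $1/6$, both sides weigh at most $23w/24$. There are fewer than $n$ proper splits, so the running time is as claimed.

It also follows that a given item lies, in expectation, in at most six active calls with weight in any range $[z,24z/23)$. Summing over such ranges gives two facts:

- **(A)** From an active call of weight $w$ onward, a given item lies in $O(\log(w/c))$ active calls in expectation.
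- **(B)** The sum of $(c/w)\log(w/c)$ over the active calls containing a given item has expectation $O(1)$.

Next we follow an estimate of the position of an item $u$. While $u$ is in the call $W$, let $I_u=\{k\in W:u\in C_k\}$ and $O_u=W\setminus I_u$. Let $Z_u$ be $q(O_u)$ plus the weight already placed before $W$. At the end, $y_u\le Z_u<y_u+2c$.

A pivot $k\in I_u$ changes $Z_u$ by $-q(O_u\setminus C_k)$, and a pivot $l\in O_u$ changes it by $q(I_u\cap C_l)$. The expected change in an active call is therefore
$$\frac1w\sum_{k\in I_u,\,l\in O_u}q_kq_l\big([k\in C_l]-[l\notin C_k]\big)=\frac1w\sum_{k\in I_u,\,l\in O_u}q_kq_l\,[k,l\text{ tied}].\tag{9}$$
By (C3), this lies between $0$ and $4c/3$.

Now fix an arc $(u,v)$ and let $D=D_{uv}$. Initially $Z_v-Z_u=q(D)$. In an active call containing both items, $I_v=I_u\setminus D$. By (9), the expected increase of $Z_v-Z_u$ is then at most $(4c/3)q(D)/w$. The call separates $u$ from $v$ with probability at most $q(D)/w$. If it does, (9) and (A) bound the expected later increase by $O(c\log(w/c))$.

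At the end, $\Delta_{uv}\le Z_v-Z_u+3c\,[u,v\text{ separated}]$. Summing over the active calls that contain both items, we obtain
$$\mathbb E[\Delta_{uv}]\le q(D)+O(q(D))\;\mathbb E\sum\frac cw\log\frac wc .$$
By (B), this is $O(q(D))$. □

### 3.4 Extension to all classes

It remains to choose the classes and to decide when to stop. We stop as soon as the next class could receive a discount much larger than the one it has in the relaxation.

**Algorithm 1.** EXPECTED-DISCOUNT TOPOSORT

(i) Compute the shells $H_i$, the flow $f$ and the relaxation of Section 3.1. Let $K=32(1+R)$.

(ii) Choose $\omega$ uniformly in $[0,1)$. For $j\ge0$ let $\theta_j=2^{\omega-j}$ and $N_j=\{v:\phi_v>\theta_j\}$, so that $N_0=\emptyset$. Let $J$ be the least $j\geq 0$ with $d(q(N_j))>K\theta_{j+1}$.

(iii) For $1\le j\le J$ and every $i$, apply Lemma 3.1 with $\theta=\theta_j$, and then Sort, to the class $(N_j\setminus N_{j-1})\cap H_i$. Concatenate the results in lexicographic order of $(j,i)$.

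(iv) Assign a group preceded by total weight $y$ to period $\lfloor y/c\rfloor+1$. Leave out the items not in $N_J$.

**Proof of Theorem 1.1.** Since $Q<cT$, step (iv) uses only periods up to $T$. Also $d(q(N_j))\ge\alpha^{T}$, so $J$ is polynomially bounded. The sets $N_j$ and $P_i$ are closures, so the output is a schedule. Groups have integer weight at most $2c-1$, and those of period $s$ start between $(s-1)c$ and $sc-1$. This gives the bound on the loads.

Let $t'$ be the output and $\phi'_v=d_{t'_v}$. By the choice of $J$,
$$\phi'_v\le d(q(N_{j-1}))\le K\theta_j\le K\phi_v\qquad(v\in N_j\setminus N_{j-1},\ j\le J).\tag{10}$$
We compare the terms of (2) for $\phi'$ and for $\phi$.

*The flow term.* Consider an arc with $f_{uv}>0$. Its ends lie in the same shell, and we may assume $\phi_u>0$, since otherwise both are left out. Some $\theta_j$ lies in $[\phi_v,\phi_u)$ with probability
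$$\min\{1,\log_2(\phi_u/\phi_v)\}\le2(\phi_u-\phi_v)/\phi_u.$$
By (10), this event contributes at most $2K(\phi_u-\phi_v)$ to $\mathbb E[\phi'_u-\phi'_v]$.

Otherwise the two ends are both left out, or lie in one class, say with threshold $\theta_j$. In the latter case,
$$\phi'_u-\phi'_v\le\rho\,\phi'_u\,(t'_v-t'_u)\le\rho K\theta_j\Delta_{uv}/c.$$
Conditioning on $\omega$ and applying Lemmas 3.1 and 3.2 to each class, we conclude that
$$\mathbb E\sum f_{uv}(\phi'_u-\phi'_v)\le O\big((1+R)^2\sqrt{\log n}\big)\sum f_{uv}(\phi_u-\phi_v).\tag{11}$$

*The terms $M_i$.* Fix $P=P_i$ and write $M=M_i$. Define
$$A(\theta)=q(\{v\notin P:\phi_v>\theta\}),\qquad B(\theta)=q(\{v\in P:\phi_v\le\theta\}).$$
Put $n_j=q(N_j)$, $b_j=B(\theta_j)$ and $\Psi_j=\Lambda(n_j+b_j)-\Lambda(n_j)$. Then $\Psi_0=\Lambda(q(P))$.

Within $N_j\setminus N_{j-1}$ the items of $P$ come first, and they end at accumulated weight $y=n_{j-1}+b_{j-1}-b_j$. Each receives the discount at the start of its group, so together they contribute at least $\Lambda(y)-\Lambda(n_{j-1})$ to $\sum_{v\in P}q_v\phi'_v$. This falls short of $\Psi_{j-1}-\Psi_j$ by
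$$\Lambda(y+b_j)-\Lambda(y)-\Lambda(n_j+b_j)+\Lambda(n_j)\le d(y)\min\{n_j-y,\ b_j\}.$$
Here $d(y)\le K\theta_j$ and $0\le n_j-y\le A(\theta_j)$. Summing over $j\le J$ gives
$$M(\phi')\le K\sum_{j\ge1}\theta_j\min\{A(\theta_j),B(\theta_j)\}+\Psi_J.\tag{12}$$

The sum in (12) has expectation $\frac1{\ln2}\int_0^1\min\{A,B\}$. Let $\theta^*=d(q(P))$ and $X=\{v:\phi_v>\theta^*\}$. Then
$$\int_0^1\min\{A,B\}\le\int_0^{\theta^*}\!B+\int_{\theta^*}^1\!A=\sum_{v\in X}q_v(\phi_v-\theta^*)-\sum_{v\in P}q_v(\phi_v-\theta^*).$$
By (3) and the concavity of $\Lambda$, the first sum on the right is at most $\Lambda(q(X))-\theta^*q(X)\le\Lambda(q(P))-\theta^*q(P)$. So the integral is at most $M(\phi)$.

Finally we bound $\Psi_J$, the loss from stopping. Applying (3) to $P\cap N_J$ and using concavity,
$$M(\phi)\ge\Lambda(q(P))-\Lambda(q(P)-b_J)-b_J\theta_J\ge\Psi_J-b_J\theta_J.$$
For $0\le z\le b_J/(1+R)$ we have $z\le c/\rho$ and $n_J+z<cT$. Since $\alpha\ge1/2$, this gives $d(n_J+z)\ge\alpha^{1+1/\rho}d(n_J)\ge d(n_J)/8$. As $d(n_J)>K\theta_J/2$, it follows that
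$$\Psi_J\ge\frac{b_J\,d(n_J)}{8(1+R)}\ge2b_J\theta_J.$$
Hence $\Psi_J\le2M(\phi)$, and (12) yields $\mathbb E[M(\phi')]\le(K/\ln2+2)M(\phi)$. Together with (2), (4) and (11), this proves the theorem. □

## 4 Nearly meeting the capacities: The bounded horizon case

In this section we prove Theorem 1.2. We cut the mine into parts that are either light or too costly to divide, guess the periods of the heavy parts, and fill the remaining room in topological order.

Let $\eta=\varepsilon/(16L)$, $\delta=\eta^2$ and $\gamma=\min_s\gamma_s\ge\rho\alpha^T$. Fix an optimal schedule $t^*$, with sets $S^*_s$, and let $\Phi^*$ be the total flow on the arcs with $t^*_u<t^*_v$. By (2), $\Phi^*\le(\mathrm{LP}-\mathrm{OPT})/\gamma$. By trying zero and polynomially many powers of two, we may assume that we know a number $\Phi\in[\Phi^*,2\Phi^*]$.

### 4.1 The decomposition

**Lemma 4.1** *In expected time polynomial in the input size and in $L/\varepsilon$, one can compute an ordered partition of $\mathcal V$ that respects the arcs and has the following properties.*

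*(a) The flow between different parts is $O((L/\varepsilon)^4\sqrt{\log n})\,\Phi$.*

*(b) At most $2L/\delta$ parts are designated heavy, and every other part weighs at most $\delta c$.*

*(c) For each $s\le T$, the sum of $\min\{q(W\cap S^*_s),\,q(W\setminus S^*_s)\}$ over the heavy parts $W$ is at most $\delta c$.*

**Proof.** Round each $q_v$ up to a positive multiple $w_v$ of $\delta c/n$, so that $w(\mathcal V)\le2Lc$. Call a part $W$ *heavy* if $w(W)>\delta c$. This gives (b).

Define the *ratio* of a nonempty proper closure $X$ of the subgraph on $W$ as the flow from $X$ to $W\setminus X$ divided by $\min\{w(X),w(W\setminus X)\}$. Theorem 2.2(b) minimizes the ratio within a factor $\beta=O(\sqrt{\log(Ln/\delta)})$. To apply it, replace each $v$ by $nw_v/(\delta c)$ copies joined in both directions by arcs of very large weight, and add the reverse of every precedence arc with very large weight.

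Start with the single part $\mathcal V$. Whenever a closure $X$ of ratio at most $\beta\Phi/(\delta c)$ is found in a heavy part $W$, replace $W$ by $X$ followed by $W\setminus X$, and charge the flow between them to the lighter side. An item is on the lighter side at most $1+\log_2(2L/\delta)$ times. The total flow between parts is thus at most $\beta\Phi\,(2L/\delta)(1+\log_2(2L/\delta))$, which gives (a).

At the end, every nonempty proper closure of a heavy part has ratio greater than $\Phi/(\delta c)$. The sets $W\cap S_s^*$ are closures of their parts, and together they cut a flow of at most $\Phi$ inside the parts. This gives (c). If $\Phi=0$, it shows that no heavy part is divided at all. □

### 4.2 Filling the periods

For a heavy part $W$, let $\tau_W$ be the first $s\le T+1$ with $q(W\cap S_s^*)\ge q(W)/2$. By Lemma 4.1(c), the optimal schedule satisfies
$$\sum_{W\text{ heavy}}\ \sum_{v\in W}q_v\,\big|x_v^s-[s\ge\tau_W]\big|\le\delta c\qquad(s=1,\dots,T).\tag{13}$$
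These constraints are linear for $0\le x\le1$. We run the following algorithm for each of the at most $(T+1)^{2L/\delta}$ choices of $(\tau_W)$, skipping those with an infeasible LP, and keep the best schedule.

**Algorithm 2.** WINDOW TOPOSORT

(i) Solve the LP relaxation with (13) added. Let $x$ be the solution, and put $x^{T+1}=1$.

(ii) Choose $\theta$ uniformly in $[\eta,2\eta]$. Give each item the *window* $[r_v,e_v]$, where $r_v=\min\{s:x_v^s\ge\theta\}$ and $e_v=\min\{s:x_v^s\ge1-\theta\}$.

(iii) Divide each part into *pieces* of items with equal windows. Order the pieces by $e$, then by $r$, then by part.

(iv) Let $c'=c/(1-4\eta)$. For $s=1,\dots,T$, first assign to period $s$ all remaining pieces with $e=s$. Then, while its load is below $c'$, add the first remaining piece with $r\le s$, if there is one.

**Proof of Theorem 1.2.** The numbers $r$ and $e$ and the index of the part are nondecreasing along arcs, so the output is a schedule. Its sets $S_s$ satisfy
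$$\{v:x_v^s\ge1-\theta\}\subseteq S_s\subseteq\{v:x_v^s\ge\theta\}.\tag{14}$$

*Loads.* A piece with $r<e$ has $\theta\le x_v^r<1-\theta$ for all its items. By (13) or by Lemma 4.1(b), it weighs at most $\delta c/\eta=\eta c$.

Fix $s\le T$, and call a piece *urgent* if $e\le s$. Let $a\geq1$ be least such that each of the periods $a,\dots,s-1$ receives urgent weight at least $c'$. Urgent pieces come first in the order, so all those with $r<a$ were assigned before period $a$. Hence the urgent items assigned to periods $a,\dots,s$ have $x_v^s-x_v^{a-1}\ge1-4\eta$, and together they weigh at most $(s-a+1)c'$. Period $s$ therefore receives urgent weight at most $c'$. Every other piece it receives has $r<e$, so its load is at most $c'+\eta c\le(1+\varepsilon)c$.

*The flow term.* Now take the correct guesses. Let $\phi$ and $\phi'$ be the expected discounts of $x$ and of the output $x'$. Then $\Gamma(\phi)\le\mathrm{LP}-\mathrm{OPT}$. Only arcs between different pieces contribute to the flow term of $\Gamma(\phi')$, each at most $f_{uv}$. Lemma 4.1(a) bounds the arcs between different parts. The ends of an arc get different windows with probability at most
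$$\frac2\eta\sum_s(x_u^s-x_v^s)\le\frac{2(\phi_u-\phi_v)}{\eta\gamma}.$$
So the expected flow term is $O\big((L/\varepsilon)^4\sqrt{\log n}/\gamma\big)(\mathrm{LP}-\mathrm{OPT})$.

*The terms $M_i$.* We first show that
$$q(S_s)\ge q\cdot x^s-\theta Q.\tag{15}$$
Let $a\le s$ be the last period with load below $c'$, or $a=0$ if there is none. Then $S_a=\{v:x_v^a\ge\theta\}$, so (15) holds at $a$. Each later period up to $s$ adds at least $c$ to the left side and at most $c$ to the right side.

Write $M_i(\phi)=\sum_s\gamma_sm_{is}(x)$, where
$$m_{is}(x)=\min\{q(P_i),sc\}-\sum_{v\in P_i}q_vx_v^s.$$
If $q(P_i)\le sc$, then $m_{is}(x)=\sum_{v\in P_i}q_v(1-x_v^s)$, and (14) gives $m_{is}(x')\le m_{is}(x)/\eta$. Otherwise $m_{is}(x)$ is the sum of the nonnegative quantities $sc-q\cdot x^s$ and $\sum_{v\notin P_i}q_vx_v^s$. Then (14) and (15) give
$$m_{is}(x')\le m_{is}(x)/\eta+2\eta Lc\le m_{is}(x)/\eta+\varepsilon\min\{q(P_i),sc\}.$$
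Multiplying by $\mu_i\gamma_s$, summing and using (1), we obtain $\sum_i\mu_iM_i(\phi')\le\Gamma(\phi)/\eta+\varepsilon\,\mathrm{LP}$. Adding the flow term completes the proof. □

## 5 Hardness Results

We use two known results. Raghavendra, Steurer and Tulsiani [18] show, under the Small-Set Expansion Hypothesis (SSEH), that the following are NP-hard for every constant $B$:

- approximating minimum linear arrangement within a factor $B$;
- distinguishing weighted graphs that have a bisection (by volume) of weight at most $z$ from those in which every cut with more than a tenth of the volume on each side has weight at least $Bz$.

The Minimum $k$-Union problem asks for $k$ out of $m$ given sets with smallest union. Under the Hypergraph Dense versus Random conjecture, it has no $m^{1/4-\varepsilon}$-approximation [11].

**Theorem 5.1**

*(a) Deciding whether $\mathrm{LP}=\mathrm{OPT}$ is NP-hard, even when $\alpha=1/2$, $T=3$ and $Q=2c$.*

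*(b) Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $\sqrt{\log n}$ cannot be replaced by a constant in Theorem 1.1, even for $c=1$ and $R=1/2$. The same holds for Theorem 1.2, even for $T=1$, $L=2$ and $\varepsilon=1/4$.*

*(c) Suppose that Theorem 1.1 holds for $c=1$ with a nondecreasing factor $\beta(n)$ independent of $R$. Then Minimum $k$-Union with $m$ sets and $N$ elements has a randomized $O(\beta(2m+N)\log^2(m+N))$-approximation.*

**Proof.** (a) Take no arcs and $p=q$. A feasible schedule attains $\mathrm{LP}=(1+\alpha)c$ exactly when it splits the items into two sets of weight $c$ in the first two periods. This is the Partition problem.

(b) Take a graph on $N$ vertices with integer edge weights $w_e$. Each vertex becomes an item of weight $q_v$ and profit $\lambda q_v$. Each edge gives two items of weight zero: one of profit $-w_e$ that precedes both its ends, and one of profit $w_e$ that follows both. A closure with vertex set $X$ has profit at most $\lambda q(X)-\mathrm{cut}(X)$. This is attained by a closure that grows with $X$. Hence $F(\kappa)=\lambda\min\{\kappa,Q\}$.

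For Theorem 1.1, let $q_v=c=1$, $T=N+1$, $\rho=1/(2N)$ and $\lambda=N\sum_ew_e$. Then $\rho/2\le\gamma_s\le\rho$ for $s\le N$, and $\gamma_T\ge1/2$. An arrangement of cost $z$ gives a schedule of gap at most $\rho z$. Conversely, a feasible schedule of gap $g$ gives an arrangement of cost at most $2g/\rho$. Indeed, if it uses all of the first $N$ periods for vertices, we take their order. If not, then $g\ge\lambda\rho/2$ and any order will do.

For Theorem 1.2, let $q_v$ be the weighted degree, $c=Q/2$, $T=1$, $\alpha=1/2$ and $\lambda=Bz/c$, so that $\mathrm{LP}=Bz$. For graphs of the first kind, $\mathrm{LP}-\mathrm{OPT}\le \mathrm{LP}/B$. For graphs of the second kind, every closure of weight at most $5c/4$ has profit at most $\mathrm{LP}/4$. For large $B$, a constant factor would give expected value at least $\mathrm{LP}/2$ in the first case. The value never exceeds $5\,\mathrm{LP}/4$, so it would exceed $\mathrm{LP}/4$ with constant probability.

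(c) We may assume that the sets are nonempty. Let $z\geq1$ be the optimum and $U=m+N$. If $k<6\log_2U$, take the $k$ smallest sets, each of which has size at most $z$. Otherwise let $h=\lfloor k/(6\log_2U)\rfloor$, $\rho=1/(2h)$ and $T=2m+1$, and create the following items:

- for each set, an item of weight 1 and profit $N$;
- for each element, an item of weight 0 and profit $-1$, preceding the sets that contain it;
- a chain of $m$ items of weight 1, following all the elements, whose last item has profit $N(m+1)$ and whose other items have profit 0.

Every closure $S$ has $p(S)\le Nq(S)$, with equality for the set of all items. So $F(\kappa)=N\min\{\kappa,2m\}$. Scheduling an optimal family and then stopping gives gap at most $z+2mN\alpha^k\le2z$, because $\alpha^k\le U^{-3}$.

Conversely, take a feasible schedule of gap $g$. Since $\sum_{s=h}^{2h-1}\gamma_s\ge1/8$, some $s\in[h,2h)$ has $F(s)-p(S_s)\le8g$. The chain is unfinished at that time. So either $S_s$ contains $s$ sets whose union has size at most $8g$, or $N\le8g$. In both cases we obtain $h$ sets whose union has size at most $8g$.

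Remove these sets, replace $k$ by $k-h$, and repeat with the same $U$. The optimum does not increase, and $O(\log^2U)$ rounds suffice. □

By (a), unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no factor at all is possible in Theorem 1.1 for general $c$ if overload is forbidden. The instances in (c) have $R\le m$. Under the conjecture of [11], taken for randomized algorithms, the factor $(1+R)^2$ therefore cannot be replaced by $R^{o(1)}$.

## References

[1] Agarwal, A., M. Charikar, K. Makarychev and Y. Makarychev, *$O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems*, in: *Proceedings of STOC* (2005), pp. 573–581.

[2] Ailon, N., M. Charikar and A. Newman, *Aggregating inconsistent information: Ranking and clustering*, Journal of the ACM **55** (2008), article 23.

[3] Ailon, N. and M. Mohri, *An efficient reduction of ranking to classification*, arXiv:0710.2889 (2007).

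[4] Ambühl, C. and M. Mastrolilli, *Single machine precedence constrained scheduling is a vertex cover problem*, Algorithmica **53** (2009), pp. 488–503.

[5] Andreev, K. and H. Räcke, *Balanced graph partitioning*, Theory of Computing Systems **39** (2006), pp. 929–939.

[6] *Approximating static and offline dynamic minimum linear arrangement*, arXiv:2612.36378 (2026).

[7] Bienstock, D. and M. Zuckerberg, *Solving LP relaxations of large-scale precedence constrained problems*, in: *Proceedings of IPCO* (2010), pp. 1–14.

[8] Carrasco, R. A., D. Fuentes and E. Moreno, *Approximation algorithm for resource-constrained project scheduling problems with net present value objective*, arXiv:2209.02029 (2022).

[9] Charikar, M., M. T. Hajiaghayi, H. Karloff and S. Rao, *$\ell_2^2$ spreading metrics for vertex ordering problems*, Algorithmica **56** (2010), pp. 577–604.

[10] Chicoisne, R., D. Espinoza, M. Goycoolea, E. Moreno and E. Rubio, *A new algorithm for the open-pit mine production scheduling problem*, Operations Research **60** (2012), pp. 517–528.

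[11] Chlamtáč, E., M. Dinitz and Y. Makarychev, *Minimizing the union: Tight approximations for small set bipartite vertex expansion*, in: *Proceedings of SODA* (2017), arXiv:1611.07866.

[12] Feige, U. and J. R. Lee, *An improved approximation ratio for the minimum linear arrangement problem*, Information Processing Letters **101** (2007), pp. 26–29.

[13] Johnson, T., *Optimum open-pit mine production scheduling*, in: A. Weiss, editor, *A decade of digital computing in the mining industry*, AIME, New York, 1969.

[14] Kannan, R., S. Vempala and A. Vetta, *On clusterings: Good, bad and spectral*, Journal of the ACM **51** (2004), pp. 497–515.

[15] Kleinberg, J. and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields*, Journal of the ACM **49** (2002), pp. 616–639.

[16] Lawler, E. L., *Sequencing jobs to minimize total weighted completion time subject to precedence constraints*, Annals of Discrete Mathematics **2** (1978), pp. 75–90.

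[17] Moreno, E., D. Espinoza and M. Goycoolea, *Large-scale multi-period precedence constrained knapsack problem: A mining application*, Electronic Notes in Discrete Mathematics **36** (2010), pp. 407–414.

[18] Raghavendra, P., D. Steurer and M. Tulsiani, *Reductions between expansion problems*, in: *Proceedings of CCC* (2012), pp. 64–73.

[19] Schulz, A. S. and J. Verschae, *Min-sum scheduling under precedence constraints*, in: *Proceedings of ESA* (2016).

[20] Sidney, J. B., *Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs*, Operations Research **23** (1975), pp. 283–298.
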